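# A SHORT PROOF OF THE CONVERGENCE OF ONLINE PAIRWISE REGRESSION LEARNING WITH QUADRATIC LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Chen and Sheng proved, by convex analysis and Rademacher complexity, that the last iterate of kernel regularized online pairwise regression with the loss $\sigma^2(\sqrt{1+(r/\sigma)^2}-1)$ converges, and they gave explicit rates. The present paper proves their three theorems without any uniform convergence argument. Since the derivative of the loss is monotone, the random iterate can be replaced by the regularized minimizer before any expectation is taken. The only probabilistic estimate then needed is the variance of a mean of independent vectors. For step sizes $t^{-\theta}/\lambda$ with $0<\theta\le1$, a single induction bounds the mean square error by $12\kappa^2\sigma^2/(\lambda^2T^{\theta})$, which also improves their exponent $\min\{\theta,1/2\}$ to $\theta$.

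*Mathematics Subject Classification.* Primary: 68Q32; Secondary: 62L20, 90C25.

*Key words and phrases.* Online pairwise learning, last iterate, learning rate, reproducing kernel Hilbert space, monotonicity.

## 1. Introduction

Online pairwise learning updates a predictor by comparing each new observation with the earlier ones. This paper gives an elementary convergence analysis of the regularized algorithm studied by Wang, Chen and Sheng [10].

**1.1. Online learning algorithms.** In pointwise online learning, each stochastic gradient is computed from a fresh observation. It is therefore unbiased given the past. For a strongly convex objective, one expands the squared distance to the minimizer, takes expectations and solves a scalar recursion by induction (see e.g. [7]).

**1.2. Online pairwise learning algorithms.** In the pairwise case, the gradient at time $t$ uses all the pairs $(z_t,z_j)$ with $j<t$. The current iterate was computed from the same observations $z_1,\dots,z_{t-1}$, so the gradient is biased. Controlling this bias is the main difficulty.

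The usual remedy is to take a supremum over a class of functions containing the iterate. For averages of the iterates, this was done with covering numbers in [11] and with Rademacher complexities in [5]. The latter paper also obtained fast rates for strongly convex losses from a refined uniform bound. Guo, Ying and Zhou [4] used Rademacher complexities to treat the last iterate of a regularized kernel algorithm, and the proof in [10] takes the same route. These two papers are the closest to the present one. Unregularized algorithms with general losses were studied in [6, 14].

For the least squares loss, the update is affine and operator methods are available (see [2, 9, 13]); in [2] they give rates arbitrarily close to $1/T$. A simple analysis without suprema was given in [12], but for a different algorithm, which pairs $z_t$ only with $z_{t-1}$.

Our starting point comes from batch learning. There, convexity bounds the distance between the empirical and population regularized minimizers by the fluctuation of the gradient at the population minimizer alone (see [15] and [8, Chapters 5 and 6], and [3] for the pairwise representer theorem). Measuring gradient noise at the minimizer is also familiar for unbiased stochastic gradients (see e.g. [1]). We apply this idea within each online step, where it removes the need for a supremum. We have not found this use of it in the literature on online pairwise learning. Two further devices are borrowed: integrating out the newest observation first, as in [5, 11], and the final induction, which is of the standard type in [7].

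Section 2 defines the algorithm. Section 3 states the results and compares them with [10]. Section 4 contains the proofs.

## 2. The algorithm with quadratic loss

Let $X\subset\mathbb R^d$ be compact, let $Y\subset\mathbb R$, and let $z_t=(x_t,y_t)$, $t\ge1$, be independent with common distribution $\rho$ on $Z=X\times Y$. Let $K$ be a Mercer kernel on $X^2\times X^2$. Its reproducing kernel Hilbert space $\mathcal H_K$ satisfies
$$
f(x,x')=\langle f,K_{(x,x')}\rangle_K,\qquad \kappa:=\sup_{x,x'\in X}\|K_{(x,x')}\|_K<\infty .
$$
The space $\mathcal H_K$ is separable, so bounded measurable $\mathcal H_K$-valued functions are Bochner integrable.

Let $\delta:Y\times Y\to\mathbb R$ be measurable with $|\delta|\le M$. For $\sigma>0$, the quadratic loss of [10], also known as the pseudo-Huber loss, is
$$
V_\sigma(r)=\sigma^2\Big(\sqrt{1+(r/\sigma)^2}-1\Big).
$$
Its derivative is $V_\sigma'(r)=r/\sqrt{1+(r/\sigma)^2}$, so that
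$$
V_\sigma'\ \text{is nondecreasing},\qquad |V_\sigma'|\le\sigma. \tag{2.1}
$$

For $\lambda>0$, define
$$
\mathcal E_\sigma(f)=\int_Z\int_Z V_\sigma\big(f(x,x')-\delta(y,y')\big)\,d\rho(z)\,d\rho(z'),\qquad
\mathcal E_{\lambda,\sigma}(f)=\mathcal E_\sigma(f)+\frac\lambda2\|f\|_K^2 .
$$
As a continuous strongly convex function on a Hilbert space, $\mathcal E_{\lambda,\sigma}$ has a unique minimizer $f_{\lambda,\sigma}$.

Given step sizes $\eta_t>0$, the algorithm starts from $f_1=f_2=0$ and sets, for $t\ge2$,
$$
f_{t+1}=f_t-\eta_t\Big(\frac1{t-1}\sum_{j=1}^{t-1}V_\sigma'\big(f_t(x_t,x_j)-\delta(y_t,y_j)\big)K_{(x_t,x_j)}+\lambda f_t\Big). \tag{2.2}
$$

## 3. The performance

Throughout, $\lambda>0$ and $\sigma>0$ are arbitrary and $\{f_t\}$ is given by (2.2).

**3.1. Convergence analysis.** The first result is [10, Theorem 4.1].

**Theorem 3.1.** *Suppose that $\lambda\eta_t\le1$ for $t\ge2$, that $\eta_t\to0$, and that $\sum_t\eta_t=\infty$. Then, as $T\to\infty$,*
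$$
\mathbb E\|f_T-f_{\lambda,\sigma}\|_K^2\to0\qquad\text{and hence}\qquad \mathbb E\|f_T-f_{\lambda,\sigma}\|_K\to0 .
$$

**3.2. Learning rates.** The second result contains both Theorem 4.2 and Theorem 4.3 of [10].

**Theorem 3.2.** *Let $0<\theta\le1$ and $\eta_t=t^{-\theta}/\lambda$. Then for every $T\ge1$,*
$$
\mathbb E\|f_{T+1}-f_{\lambda,\sigma}\|_K^2\le\frac{12\,\kappa^2\sigma^2}{\lambda^2\,T^{\theta}}. \tag{3.1}
$$

As in [10], this yields a bound for the excess generalization error. Suppose that $f_\sigma$ minimizes $\mathcal E_\sigma$ over $\mathcal H_K$, and write $\mathcal K(f_\sigma,\lambda)=\mathcal E_{\lambda,\sigma}(f_{\lambda,\sigma})-\mathcal E_\sigma(f_\sigma)$ for the approximation error.

**Corollary 1.** *Under the assumptions of Theorem 3.2,*
$$
\mathbb E\big[\mathcal E_\sigma(f_{T+1})-\mathcal E_\sigma(f_\sigma)\big]\le\frac{2\sqrt3\,\kappa^2\sigma^2}{\lambda\,T^{\theta/2}}+\mathcal K(f_\sigma,\lambda).
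$$

**3.3. Further discussions.** We compare the statements and the method with those of [10].

- For $\sigma\le1$, $\lambda<1$, $T\ge4$ and $\eta_t=t^{-\theta}/\lambda$, the bounds proved in [10, Theorems 4.2 and 4.3] for the left side of (3.1) are
$$
\frac{C_\theta\,\sigma}{\lambda^2T^{\min\{\theta,1/2\}}}\quad(0<\theta<1),\qquad
\frac{\big(2M+(4+8\sqrt2)\kappa^2\big)\sigma}{\lambda^2\sqrt T}\quad(\theta=1),
$$
with an explicit constant $C_\theta\ge152\kappa^2$. Since $\sigma^2\le\sigma$ and $12<4+8\sqrt2$, inequality (3.1) implies both, constants included. Its order in $T$ is strictly better when $\theta>1/2$.

- The proof in [10] handles the dependence by a ghost sample, symmetrization, the contraction inequality and the Rademacher complexity of a ball (Lemmas 5.6 and 5.7 there). It then converts risks into distances (Lemma 5.8), unrolls the recursion, and estimates the resulting sums of products (Lemmas 5.9 and 5.10), with a separate argument for $\theta=1$. None of these steps is needed below. The dependence is handled entirely by (4.4) and (4.5).

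- The simplification also explains the better rate. The uniform bound in [10] adds a bias term proportional to $\eta_t/\sqrt t$, however close $f_t$ is to $f_{\lambda,\sigma}$. In (4.4) the bias is multiplied by the current error, so only its square enters the recursion, giving a term proportional to $\eta_t/t$.

- The loss is used only through (2.1). The results therefore hold for every differentiable convex $\sigma$-Lipschitz loss, for example the Huber loss.

## 4. Proofs

We drop the subscript $K$ from norms and inner products, and write
$$
f_*=f_{\lambda,\sigma},\qquad R=\frac{\kappa\sigma}{\lambda},\qquad \gamma_t=\lambda\eta_t,\qquad e_t=f_t-f_*,\qquad a_t=\mathbb E\|e_t\|^2 .
$$
Put
$$
u(f;z,z')=-\frac1\lambda V_\sigma'\big(f(x,x')-\delta(y,y')\big)K_{(x,x')},\qquad
U_t(f)=\frac1{t-1}\sum_{j=1}^{t-1}u(f;z_t,z_j).
$$
Then (2.2) reads $f_{t+1}=(1-\gamma_t)f_t+\gamma_tU_t(f_t)$, that is,
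$$
e_{t+1}=(1-\gamma_t)e_t+\gamma_t\big(U_t(f_t)-f_*\big). \tag{4.1}
$$

**4.1. Some lemmas.** The first lemma records three properties of $u$.

**Lemma 4.1.** *For all $f,g\in\mathcal H_K$ and $z,z'\in Z$:*

(i) $\|u(f;z,z')\|\le R$;

(ii) $\langle f-g,\ u(f;z,z')-u(g;z,z')\rangle\le0$;

(iii) $f_*=\int_Z\int_Z u(f_*;z,z')\,d\rho(z)\,d\rho(z')$, *and in particular* $\|f_*\|\le R$.

*Proof.* Part (i) follows from $|V_\sigma'|\le\sigma$ and $\|K_{(x,x')}\|\le\kappa$.

For (ii), let $r=f(x,x')-\delta(y,y')$ and $s=g(x,x')-\delta(y,y')$. By the reproducing property, the inner product equals $-\lambda^{-1}(r-s)(V_\sigma'(r)-V_\sigma'(s))$. This is nonpositive by (2.1).

For (iii), fix $h\in\mathcal H_K$. Since $V_\sigma'$ and $h$ are bounded, we may differentiate under the integral sign. As $f_*$ is the minimizer,
$$
0=\frac{d}{d\tau}\mathcal E_{\lambda,\sigma}(f_*+\tau h)\Big|_{\tau=0}
=\lambda\Big\langle f_*-\int_Z\int_Z u(f_*;z,z')\,d\rho(z)\,d\rho(z'),\ h\Big\rangle .
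$$
Since $h$ is arbitrary, the identity follows. The norm bound then follows from (i). $\square$

The second lemma gives the recursion behind both theorems.

**Lemma 4.2.** *Suppose that $\gamma_t\le1$ for all $t\ge2$. Then for $t\ge2$,*
$$
a_{t+1}\le(1-\gamma_t)\Big(1-\frac{\gamma_t}2\Big)a_t+\gamma_tR^2\Big(\frac{2(1-\gamma_t)}{t-1}+4\gamma_t\Big). \tag{4.2}
$$

*Proof.* By Lemma 4.1 (i) and (iii), $\|U_t(f_t)-f_*\|\le2R$. In particular, by (4.1), each $e_t$ is bounded and all expectations below are finite. Squaring (4.1) gives
$$
a_{t+1}\le(1-\gamma_t)^2a_t+2\gamma_t(1-\gamma_t)\,\mathbb E\langle e_t,U_t(f_t)-f_*\rangle+4\gamma_t^2R^2 . \tag{4.3}
$$
To bound the middle term, set
$$
m(z')=\int_Z u(f_*;z,z')\,d\rho(z),\qquad b_t=\frac1{t-1}\sum_{j=1}^{t-1}\big(m(z_j)-f_*\big).
$$
Then
$$
\mathbb E\langle e_t,U_t(f_t)-f_*\rangle\ \le\ \mathbb E\langle e_t,U_t(f_*)-f_*\rangle\ =\ \mathbb E\langle e_t,b_t\rangle . \tag{4.4}
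$$
The inequality is Lemma 4.1 (ii) with $f=f_t$ and $g=f_*$, which holds for every realization of the sample. The equality comes from integrating over $z_t$, since $e_t$ is a function of $z_1,\dots,z_{t-1}$ and $z_t$ is independent of these.

Because $f_*$ is deterministic, the vectors $m(z_j)$ are independent and identically distributed. By Lemma 4.1 they have mean $f_*$ and norm at most $R$. The cross terms in $\mathbb E\|b_t\|^2$ therefore vanish, and
$$
\mathbb E\|b_t\|^2=\frac{\mathbb E\|m(z_1)\|^2-\|f_*\|^2}{t-1}\le\frac{R^2}{t-1}. \tag{4.5}
$$
The inequality $2\langle e_t,b_t\rangle\le\frac12\|e_t\|^2+2\|b_t\|^2$ needs no independence between $e_t$ and $b_t$. Together with (4.4) and (4.5), it gives
$$
2\,\mathbb E\langle e_t,U_t(f_t)-f_*\rangle\le\frac{a_t}2+\frac{2R^2}{t-1}.
$$
Inserting this into (4.3), where $\gamma_t(1-\gamma_t)\ge0$, proves (4.2). $\square$

**4.2. Proofs of main results.**

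*Proof of Theorem 3.1.* Fix $\varepsilon>0$. Since $\gamma_t\to0$, there is $t_0\ge2$ such that the last term of (4.2) is at most $\gamma_t\varepsilon$ for all $t\ge t_0$. For these $t$ we have $a_{t+1}-\varepsilon\le(1-\gamma_t)(a_t-\varepsilon)$. Hence, for $T\ge t_0$,
$$
a_{T+1}\le\varepsilon+a_{t_0}\prod_{t=t_0}^T(1-\gamma_t)\le\varepsilon+a_{t_0}\exp\Big(-\sum_{t=t_0}^T\gamma_t\Big).
$$
The sum diverges and $\varepsilon$ is arbitrary, so $a_T\to0$. Finally, $\mathbb E\|e_T\|\le\sqrt{a_T}$. $\square$

*Proof of Theorem 3.2.* Here $\gamma_t=t^{-\theta}\ge1/t$. For $t\ge2$ it follows that
$$
1-\gamma_t\le\frac{t-1}t\le\Big(\frac{t-1}t\Big)^{\theta}=\frac{\gamma_t}{\gamma_{t-1}},\qquad
\frac{1-\gamma_t}{t-1}\le\frac1t\le\gamma_t . \tag{4.6}
$$
We show by induction that $a_{t+1}\le12R^2\gamma_t$ for all $t\ge1$, which is (3.1). For $t=1$ we have $a_2=\|f_*\|^2\le R^2$ and $\gamma_1=1$. If $t\ge2$ and $a_t\le12R^2\gamma_{t-1}$, then (4.2) and (4.6) give
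$$
a_{t+1}\le12R^2\gamma_t\Big(1-\frac{\gamma_t}2\Big)+6R^2\gamma_t^2=12R^2\gamma_t . \qquad\square
$$

*Proof of Corollary 1.* Since $V_\sigma$ is $\sigma$-Lipschitz and $|e_{T+1}(x,x')|\le\kappa\|e_{T+1}\|$,
$$
\mathcal E_\sigma(f_{T+1})\le\mathcal E_\sigma(f_*)+\kappa\sigma\|e_{T+1}\|\le\mathcal E_\sigma(f_\sigma)+\mathcal K(f_\sigma,\lambda)+\kappa\sigma\|e_{T+1}\| .
$$
Take expectations, and use $\mathbb E\|e_{T+1}\|\le\sqrt{a_{T+1}}$ and (3.1). $\square$
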